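# A Short Proof of a Corrected Convergence Theorem for Generalized Mixed Equilibrium Problems, Variational Inequality Problems and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Khuangsatung, Suantai and Kangtunyakarn (2021) stated a strong convergence theorem for a common solution of generalized mixed equilibrium problems, two strongly monotone Lipschitz variational inequalities and countably many fixed point problems. As printed, the theorem is false. We show that adding one condition on the control sequences makes it true, and that this condition is necessary for the conclusion to hold for all admissible problems. The convergence proof reduces the iteration to a single scalar inequality and uses no weak convergence. It covers the whole printed range of step sizes and needs none of the original bounded variation assumptions.

**MSC:** 47H09; 47H10; 90C33

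**Keywords:** strictly pseudo-contractive mapping; generalized mixed equilibrium problem; strongly monotone mapping; Halpern iteration

## 1. Introduction

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $Fix(T)$ denotes the fixed point set of a mapping $T$.

**Definition 1.1.** Each inequality below is required for all $x,y\in C$.

1. $T:C\to C$ is *$\kappa$-strictly pseudo-contractive*, where $0\le\kappa<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2.$$
2. $A:C\to H$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$.
3. $D:C\to H$ is *$\mu$-strongly monotone*, where $\mu>0$, if $\langle Dx-Dy,x-y\rangle\ge\mu\|x-y\|^2$.
4. $F:C\times C\to\mathbb R$ is *monotone* if $F(x,y)+F(y,x)\le0$.

The *variational inequality problem* for $D$ has the solution set
$$VI(C,D)=\{x\in C:\langle Dx,y-x\rangle\ge0,\ \forall y\in C\}.\tag{1.1}$$
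For a proper function $\varphi:C\to\mathbb R\cup\{+\infty\}$, the *generalized mixed equilibrium problem* [1] has the solution set
$$GMEP(F,\varphi,A)=\{x\in C:F(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0,\ \forall y\in C\}.\tag{1.2}$$
As usual, $\varphi$ is understood to be finite at any solution of an inequality of this kind.

In 1967, Halpern [2] approximated fixed points by mixing each iterate with a fixed anchor. In 2008, Takahashi and Takahashi [3] used an anchored scheme for a generalized equilibrium problem. In 2012, Kangtunyakarn [4] treated the case in which the operator of that problem is a convex combination of two operators.

In 2021, Khuangsatung, Suantai and Kangtunyakarn [5] considered the set
$$\mathcal F=\bigcap_{i=1}^\infty Fix(T_i)\cap\bigcap_{j=1}^2\big(GMEP(F_j,\varphi_j,A)\cap GMEP(F_j,\varphi_j,B)\big)\cap VI(C,D)\cap VI(C,E).\tag{1.3}$$
Here $T_i$ is $\kappa_i$-strictly pseudo-contractive, $A,B$ are $\alpha$-, $\beta$-inverse strongly monotone, and $D,E$ are $L_D$-, $L_E$-Lipschitz and $\mu$-, $\rho$-strongly monotone. Starting from $x_1,u\in C$, their iteration is
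$$\begin{cases}
F_1(u_n,y)+\varphi_1(y)-\varphi_1(u_n)+\langle G_nx_n,y-u_n\rangle+\dfrac1{r_n^1}\langle y-u_n,u_n-x_n\rangle\ge0,&\forall y\in C,\\[2mm]
F_2(v_n,y)+\varphi_2(y)-\varphi_2(v_n)+\langle G_nx_n,y-v_n\rangle+\dfrac1{r_n^2}\langle y-v_n,v_n-x_n\rangle\ge0,&\forall y\in C,\\[2mm]
y_n=\delta_nu_n+(1-\delta_n)v_n,\\[1mm]
x_{n+1}=\alpha_nu+\beta_nx_n+\lambda_nS_nx_n+\eta_nP_C(I-\gamma_nJ_n)y_n,
\end{cases}\tag{1.4}$$
where $G_n=a_nA+(1-a_n)B$, $J_n=a_nD+(1-a_n)E$, and $S_n$ is the $S$-mapping of Definition 2.1. The numbers $\alpha_n,\beta_n,\lambda_n,\eta_n,\delta_n$ lie in $[0,1]$, and $\alpha_n+\beta_n+\lambda_n+\eta_n=1$.

Theorem 3.1 of [5] asserts that $x_n\to P_{\mathcal F}u$ when $\mathcal F\ne\emptyset$ and the following hypotheses hold.

- Each $F_j$ is monotone, vanishes on the diagonal, is upper hemicontinuous in its first variable, is convex and lower semicontinuous in its second, and satisfies $F_j(x,z)\le F_j(x,y)+F_j(y,z)$.
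- Each $\varphi_j$ is proper, convex and lower semicontinuous. Either $C$ is bounded or a coercivity condition holds.
- The weights $\alpha_1^k,\alpha_2^k,\alpha_3^k$ of $S_n$ lie in $(\sup_i\kappa_i,1)$, with $\alpha_1^k+\alpha_2^k\le b<1$. Also $a_n\in(0,1)$ and $r_n^j\in[b,c]\subset(0,2\min\{\alpha,\beta\})$.

The control sequences are further required to satisfy:

**(i)** $\sum\alpha_n=\infty$, $\alpha_n\to0$ and $\beta_n\in[d,e]\subset(0,1)$;

**(ii)** $0<\gamma_n\le\min\{2\mu/L_D^2,\,2\rho/L_E^2\}$;

**(iii)** $\delta_n\to\delta\in(0,1)$ and $\sum_k\alpha_1^k<\infty$;

**(iv)** the sequences $r_n^j,\alpha_n,\beta_n,\lambda_n,\eta_n,\gamma_n,\delta_n,a_n$ have bounded variation.

**This assertion is false as printed** (Example 3.3), because nothing prevents $\eta_n\gamma_n$ from being too small. The missing condition is
$$\lim_{m\to\infty}\ \sup_{n\ge m}\ \frac{\sum_{k=m}^n\alpha_k}{1+\sum_{k=m}^n\eta_k\gamma_k}=0.\tag{1.5}$$
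It holds whenever $\alpha_n=o(\eta_n\gamma_n)$. In particular, it holds under (i) when $\liminf\eta_n\gamma_n>0$, a bound which the argument in [5] uses tacitly (Remark 3.4).

In this paper, we prove the assertion under (1.5), with fewer of the other hypotheses (Theorem 3.1). We then show that any choice of control sequences violating (1.5) fails on a problem in $\mathbb R$ (Theorem 3.2). Thus, apart from the trivial case where $C$ is a single point, we prove the theorem of [5] for exactly those control sequences for which it is true.

We know of no other proof or correction of that theorem. The closest general tools are the convergence theorems for strongly quasi-nonexpansive sequences of Saejung and Wongchan [6] and Aoyama and Kohsaka [7], which rest on identifying weak cluster points. Ha et al. [8] refuted related theorems on combinations of bifunctions, but the defect they found is a different one.

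The proof in [5] establishes asymptotic regularity and a series of residual limits. It then applies Opial's property, the limit of the $S$-mappings, and two lemmas on the solution sets of combined problems. We need none of these. Strong monotonicity makes $\mathcal F$ a single point $z$, and we show directly that
$$\|x_{n+1}-z\|\le(1-\alpha_n-\tau\eta_n\gamma_n)\|x_n-z\|+\alpha_n\|u-z\|$$
for a constant $\tau>0$. The underlying idea is the classical fact that $P_C(I-\gamma D)$ is a contraction for $0<\gamma<2\mu/L_D^2$; see Lions and Stampacchia [9]. That fact can fail at the endpoint allowed by (ii), so we use the term $\beta_nx_n$ to get an estimate valid on the whole range. Step 2 of our proof is the standard estimate for a forward-backward step (see [10]), derived here from the definitions.

## 2. Preliminaries

The metric projection $P_C$ satisfies
$$\langle x-P_Cx,P_Cx-y\rangle\ge0,\qquad x\in H,\ y\in C.\tag{2.1}$$
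For $t_i\ge0$ with $t_1+t_2+t_3=1$, expanding the inner products gives
$$\Big\|\sum_it_ih_i\Big\|^2=\sum_it_i\|h_i\|^2-\sum_{i<j}t_it_j\|h_i-h_j\|^2.\tag{2.2}$$

**Definition 2.1.** [11] Let $T_k:C\to C$, and let $\alpha_1^k,\alpha_2^k,\alpha_3^k\ge0$ have sum $1$ for each $k\in\mathbb N$. The *$S$-mapping* is $S_n=U_{n,1}$, where $U_{n,n+1}=I$ and
$$U_{n,k}=\alpha_1^kT_kU_{n,k+1}+\alpha_2^kU_{n,k+1}+\alpha_3^kI,\qquad k=n,\dots,1.$$

We need only the following weak form of the nonexpansiveness of $S_n$ noted in [11]. The computation goes back to Browder and Petryshyn [12].

**Lemma 2.2.** *Suppose that each $T_k$ is $\kappa_k$-strictly pseudo-contractive, that $\alpha_2^k\ge\kappa_k$, and that $z\in\bigcap_kFix(T_k)$. Then $\|S_nx-z\|\le\|x-z\|$ for all $x\in C$ and $n\in\mathbb N$.*

*Proof.* Put $v=U_{n,k+1}x$ and suppose that $\|v-z\|\le\|x-z\|$, which is true for $k=n$. By (2.2),
$$\begin{aligned}
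\|U_{n,k}x-z\|^2&\le\alpha_1^k\|T_kv-z\|^2+\alpha_2^k\|v-z\|^2+\alpha_3^k\|x-z\|^2-\alpha_1^k\alpha_2^k\|T_kv-v\|^2\\
&\le\|x-z\|^2-\alpha_1^k(\alpha_2^k-\kappa_k)\|T_kv-v\|^2\le\|x-z\|^2.
\end{aligned}$$
Downward induction on $k$ gives the result. ∎

The next lemma is a variant of Xu's lemma [13]. Necessary and sufficient conditions on sums over blocks of indices are familiar in stochastic approximation; see Kulkarni and Horn [14] and Wang, Chong and Kulkarni [15].

**Lemma 2.3.** *Let $\alpha_n,\eta_n,\gamma_n\ge0$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and (1.5). If $\tau>0$, $M\ge0$, $s_n\ge0$ and*
$$s_{n+1}\le(1-\alpha_n-\tau\eta_n\gamma_n)s_n+M\alpha_n,\qquad n\in\mathbb N,$$
*then $s_n\to0$.*

*Proof.* Given $\varepsilon>0$, choose $N$ such that, for $n\ge m\ge N$,
$$M\alpha_m\le\varepsilon\quad\text{and}\quad M\sum_{k=m}^n\alpha_k\le\varepsilon+\varepsilon\tau\sum_{k=m}^n\eta_k\gamma_k.$$
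If $n\ge m\ge N$ and $s_k\ge\varepsilon$ for all $m\le k\le n$, summing the recursion gives
$$s_{n+1}\le s_m+\varepsilon-\varepsilon\sum_{k=m}^n\alpha_k.\tag{2.3}$$
Since $\sum\alpha_k=\infty$, there must be some $l\ge N$ with $s_l<\varepsilon$.

For $n\ge l$, let $j$ be the last index in $[l,n]$ with $s_j<\varepsilon$. Then $s_{j+1}\le s_j+M\alpha_j<2\varepsilon$. If $j<n$, apply (2.3) with $m=j+1$. In either case $s_{n+1}<3\varepsilon$. ∎

The last lemma shows that (1.4) defines a sequence under the hypotheses of [5]. It plays no part in the convergence proof.

**Lemma 2.4.** *Let $F:C\times C\to\mathbb R$ be monotone, convex and lower semicontinuous in its second variable, and satisfy $F(x,z)\le F(x,y)+F(y,z)$ on $C$. Let $\varphi$ be proper, convex and lower semicontinuous on $C$. For $x,g\in H$ and $r>0$, exactly one $v\in C$ satisfies*
$$F(v,y)+\varphi(y)-\varphi(v)+\langle g,y-v\rangle+\tfrac1r\langle y-v,v-x\rangle\ge0,\qquad\forall y\in C.$$

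*Proof.* We use the existence of proximal points (Moreau [16]): if $\psi:H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous and $\xi\in H$, then there is $v$ with $\psi(v)<\infty$ and
$$\psi(y)-\psi(v)+\langle y-v,v-\xi\rangle\ge0,\qquad\forall y\in H.$$
Fix $o\in C$. Take $\xi=x-rg$, and let $\psi=r(F(o,\cdot)+\varphi)$ on $C$ and $\psi=+\infty$ elsewhere. Since $F(v,y)\ge F(o,y)-F(o,v)$, the resulting $v$ is a solution.

If $v,v'$ are solutions, test each inequality at the other point and add. Monotonicity gives $\|v-v'\|^2\le0$. ∎

## 3. Main Result

We first prove the corrected theorem, and then show that the added condition cannot be weakened.

**Theorem 3.1.** *Let $F_1,F_2:C\times C\to\mathbb R$ be monotone and let $\varphi_1,\varphi_2:C\to\mathbb R\cup\{+\infty\}$ be proper. Let $A,B:C\to H$ be $\alpha$-, $\beta$-inverse strongly monotone. Let $D,E:C\to H$ be $L_D$-, $L_E$-Lipschitz and $\mu$-, $\rho$-strongly monotone. Let $T_k:C\to C$ be $\kappa_k$-strictly pseudo-contractive, and let $S_n$ be the $S$-mapping with weights satisfying $\alpha_2^k\ge\kappa_k$. Assume that the set $\mathcal F$ in (1.3) is nonempty.*

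*Let $u\in C$, and let $x_n,u_n,v_n,y_n\in C$ satisfy (1.4), where $\alpha_n,\beta_n,\lambda_n,\eta_n,\delta_n,a_n\in[0,1]$, $\alpha_n+\beta_n+\lambda_n+\eta_n=1$ and $0<r_n^j\le c<2\min\{\alpha,\beta\}$. Suppose that*

**(a)** *$\sum\alpha_n=\infty$, $\alpha_n\to0$ and $\beta_n\ge d>0$;*

**(b)** *$0<\gamma_n\le\min\{2\mu/L_D^2,\,2\rho/L_E^2\}$;*

**(c)** *condition (1.5) holds.*

*Then $\mathcal F$ consists of one point $z=P_{\mathcal F}u$, and $\{x_n\}$ converges strongly to $z$.*

Every hypothesis here except (c) is implied by those of [5, Theorem 3.1].

*Proof.* Define the constants
$$\ell=\min\{\alpha,\beta\},\qquad\chi=1-\frac c{4\ell}>\frac12,\qquad\theta=\Big(1-\frac1{2\chi}\Big)\min\{\mu,\rho\}>0,\qquad\tau=\frac{\theta d}2.$$
The argument has four steps.

**Step 1.** *The set $\mathcal F$ is a single point.*

If $z,z'\in VI(C,D)$, adding their two inequalities gives
$$\mu\|z-z'\|^2\le\langle Dz-Dz',z-z'\rangle\le0.$$
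Hence $\mathcal F=\{z\}$. From now on, fix $n$ and write
$$p=x_n-z,\qquad s=\|p\|,\qquad t=\|x_n-y_n\|,\qquad\gamma=\gamma_n.$$

**Step 2.** *We claim that*
$$\langle x_n-y_n,p\rangle\ge\chi t^2\quad\text{and}\quad\|y_n-z\|\le s.\tag{3.1}$$

Put $g=G_nx_n-G_nz$. Inverse strong monotonicity of $A,B$ and convexity of $\|\cdot\|^2$ give $\langle g,p\rangle\ge\ell\|g\|^2$. Averaging the equilibrium inequalities that $z$ satisfies for $A$ and $B$, we get
$$F_1(z,u_n)+\varphi_1(u_n)-\varphi_1(z)+\langle G_nz,u_n-z\rangle\ge0.$$
Add the first line of (1.4) with $y=z$. Since $F_1$ is monotone,
$$\frac1{r_n^1}\langle x_n-u_n,u_n-z\rangle\ge\langle g,u_n-z\rangle\ge\ell\|g\|^2-\|g\|\,\|x_n-u_n\|\ge-\frac{\|x_n-u_n\|^2}{4\ell}.$$
Multiplying by $r_n^1\le c$ and adding $\|x_n-u_n\|^2$ gives
$$\langle x_n-u_n,p\rangle\ge\chi\|x_n-u_n\|^2.$$
The second line of (1.4) gives the same inequality for $v_n$, and convexity of $\|\cdot\|^2$ then gives it for $y_n$. Finally, as $2\chi>1$,
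$$\|y_n-z\|^2=s^2-2\langle x_n-y_n,p\rangle+t^2\le s^2.$$

**Step 3.** *We claim that $q=y_n-z-\gamma(J_ny_n-J_nz)$ satisfies*
$$\|q\|\le s\quad\text{and}\quad\langle q,p\rangle\le(1-\theta\gamma)s^2.\tag{3.2}$$

Define $q_D$ and $q_E$ like $q$, with $D$ and $E$ in place of $J_n$. By (b), $\gamma^2L_D^2\le2\gamma\mu$. Hence (3.1) gives
$$\|q_D\|^2\le(1-2\gamma\mu+\gamma^2L_D^2)\|y_n-z\|^2\le s^2.$$
Using (3.1) again and then maximizing over $t$, we obtain
$$\begin{aligned}
\langle q_D,p\rangle&=s^2-\gamma\langle Dx_n-Dz,p\rangle-\langle x_n-y_n,p\rangle+\gamma\langle Dx_n-Dy_n,p\rangle\\
&\le(1-\gamma\mu)s^2-\chi t^2+\gamma L_Dts\\
&\le\Big(1-\gamma\mu+\frac{\gamma^2L_D^2}{4\chi}\Big)s^2\le(1-\theta\gamma)s^2.
\end{aligned}$$
The same computation with $\rho,L_E$ gives both bounds for $q_E$. They pass to the convex combination $q=a_nq_D+(1-a_n)q_E$.

**Step 4.** *We claim that*
$$\|x_{n+1}-z\|\le(1-\alpha_n-\tau\eta_n\gamma_n)\|x_n-z\|+\alpha_n\|u-z\|.\tag{3.3}$$

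Put $w=P_C(y_n-\gamma J_ny_n)-z$. By (2.1),
$$\langle y_n-\gamma J_ny_n-z-w,\,w\rangle\ge0.$$
Also $\gamma\langle J_nz,w\rangle\ge0$, because $z\in VI(C,D)\cap VI(C,E)$. Adding gives $\langle q-w,w\rangle\ge0$. Therefore $\|w\|\le\|q\|\le s$ and
$$\|2w-q\|^2=\|q\|^2-4\langle q-w,w\rangle\le s^2.$$
Together with (3.2), this yields
$$2\langle w,p\rangle=\langle2w-q,p\rangle+\langle q,p\rangle\le(2-\theta\gamma)s^2.\tag{3.4}$$

Now $x_{n+1}-z=\alpha_n(u-z)+h$, where
$$h=\beta_np+\lambda_n(S_nx_n-z)+\eta_nw.$$
The vectors $p$ and $w$ have norm at most $s$, and so does $S_nx_n-z$ by Lemma 2.2. Expand $\|h\|^2$, using (3.4) for the term containing $\langle w,p\rangle$ and the Cauchy–Schwarz inequality for the others. The result is
$$\|h\|^2\le\big((1-\alpha_n)^2-\theta\beta_n\eta_n\gamma\big)s^2.$$
If $s=0$, then $h=0$. Otherwise, apply the inequality $\sqrt{a^2-\xi}\le a-\xi/2$, valid for $0\le a\le1$ and $0\le\xi\le a^2$. Since $\beta_n\ge d$, in both cases
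$$\|h\|\le(1-\alpha_n-\tau\eta_n\gamma)s.$$
This proves (3.3), and Lemma 2.3 gives $x_n\to z$. ∎

The next theorem is the converse. Its restrictions $\mu\le L_D$ and $\rho\le L_E$ hold automatically whenever $C$ has more than one point.

**Theorem 3.2.** *Fix constants $\alpha,\beta>0$, $0<\mu\le L_D$ and $0<\rho\le L_E$. Fix any weights and control sequences satisfying the hypotheses of Theorem 3.1 other than (c). Take*
$$H=\mathbb R,\quad C=[0,1],\quad F_j=\varphi_j=0,\quad A=B=0,\quad T_k=I,\quad Dx=\mu x,\quad Ex=\rho x,\quad u=1.\tag{3.5}$$
*These data meet all the requirements of [5, Theorem 3.1] on the set, functions and mappings, and $\mathcal F=\{0\}$. For each $x_1\in C$, the sequence (1.4) converges to $0$ if and only if (1.5) holds.*

*Proof.* The requirements on the data are immediate, since $C$ is bounded. We have $VI(C,D)=VI(C,E)=\{0\}$, and the other sets in (1.3) equal $C$. Sufficiency of (1.5) follows from Theorem 3.1.

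For necessity, taking $y=x_n$ in (1.4) shows that $u_n=v_n=y_n=x_n$. Put $K=\max\{1,\mu,\rho\}$. Since $S_k=I$ and $P_C\xi\ge\xi$ for $\xi\le1$,
$$x_{k+1}\ge x_k+\alpha_k(1-x_k)-K\eta_k\gamma_kx_k.$$
Suppose that $x_k\to0$. Given $0<\varepsilon<1$, choose $N$ with $0\le x_k\le\varepsilon$ for $k\ge N$. For $n\ge m\ge N$, summation gives
$$(1-\varepsilon)\sum_{k=m}^n\alpha_k\le x_{n+1}-x_m+K\varepsilon\sum_{k=m}^n\eta_k\gamma_k\le K\varepsilon\Big(1+\sum_{k=m}^n\eta_k\gamma_k\Big).$$
So the supremum in (1.5) is at most $K\varepsilon/(1-\varepsilon)$ for all $m\ge N$, and (1.5) follows. ∎

**Example 3.3.** Use (3.5) with $\alpha=\beta=\mu=\rho=L_D=L_E=1$ and $\kappa_k=0$. Let
$$\alpha_n=\frac1{4n},\quad\beta_n=\eta_n=\frac14,\quad\lambda_n=\frac12-\frac1{4n},\quad\gamma_n=\frac1n,\quad a_n=\delta_n=\frac12,\quad r_n^j=1,$$
and $(\alpha_1^k,\alpha_2^k,\alpha_3^k)=(4^{-k},\frac14,\frac34-4^{-k})$. Every hypothesis of [5, Theorem 3.1] holds, with $b=\frac12$ and $c=1$. The iteration becomes
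$$x_{n+1}=x_n+\frac{1-2x_n}{4n}.$$
If $x_1=\frac12$, then $x_n=\frac12$ for all $n$, whereas $P_{\mathcal F}u=0$.

**Remark 3.4.** To obtain formula (3.34) of [5], the factor $\eta_n\gamma_na_n(2\mu/L_D^2-\gamma_n)$ is cancelled from a product tending to zero. This treats the factor as bounded away from zero, which implies $\liminf\eta_n\gamma_n>0$ and hence (1.5). Theorem 3.1 therefore contains the theorem of [5] with that tacit assumption supplied. It also allows $a_n\to0$, $\lambda_n=0$ and the largest step size in (ii).

The printed hypotheses $\alpha_1^k>\sup_i\kappa_i$ and $\sum_k\alpha_1^k<\infty$ force every $\kappa_i$ to vanish. Theorem 3.1 permits arbitrary $\kappa_k\in[0,1)$, provided that $\alpha_2^k\ge\kappa_k$.

We close with two consequences. The first shows that when $\eta_n\gamma_n$ is bounded away from zero, even Lemma 2.3 is unnecessary.

**Corollary 3.5.** *In Theorem 3.1, replace (c) by $\eta_n\gamma_n\ge\sigma>0$ for all $n$. With $\tau$ as in its proof, put $\omega=\max\{0,1-\tau\sigma\}<1$. Then*
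$$\|x_{n+1}-z\|\le\omega^n\|x_1-z\|+\|u-z\|\sum_{k=1}^n\omega^{n-k}\alpha_k\longrightarrow0.$$

*Proof.* Inequality (3.3) was derived without (c). It gives $\|x_{n+1}-z\|\le\omega\|x_n-z\|+\alpha_n\|u-z\|$. Iterate this bound and use $\alpha_n\to0$. ∎

Taking $\varphi_1=\varphi_2=0$ in Theorem 3.1 gives the corrected form of [5, Corollary 3.2]. The corrected form of [5, Corollary 3.3] is as follows.

**Corollary 3.6.** *Let $A,B,D,E,T_k,S_n$ and the control sequences be as in Theorem 3.1, including (a)–(c). Suppose that*
$$z\in\bigcap_{k=1}^\infty Fix(T_k)\cap VI(C,A)\cap VI(C,B)\cap VI(C,D)\cap VI(C,E).$$
*Then, for any $x_1,u\in C$, the sequence*
$$x_{n+1}=\alpha_nu+\beta_nx_n+\lambda_nS_nx_n+\eta_nP_C(I-\gamma_nJ_n)P_C(I-r_n^1G_n)x_n$$
*converges strongly to $z$.*

*Proof.* Take $F_j=\varphi_j=0$ and $r_n^2=r_n^1$. By (2.1), the points $u_n=v_n=y_n=P_C(I-r_n^1G_n)x_n$ satisfy (1.4), so Theorem 3.1 applies. ∎
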